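\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{protocol}{Protocol}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\fmms}{\mathrm{FMMS}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\take}{\mathrm{take}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Optimal Guarantees on Robust Instances for Competing Submodular Agents with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
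We consider $n$ agents who must select disjoint sets of items, each maximizing a non-negative submodular function subject to their own matroid constraint. Amanatidis et al.\ showed that a Round-Robin protocol loses only a constant factor on instances that are robust, meaning that every agent has many disjoint good solutions. We determine the optimal factor. For every fixed $\eps>0$ there is a constant $c$ such that, if every agent $i$ has $\max\{(1+\eps)n,c\}$ disjoint feasible sets of value at least $\mu_i$, then a randomized polynomial-time algorithm gives all agents simultaneously feasible sets of value at least $(1-1/e-\eps)\mu_i$. The objectives need not be monotone, single items may be arbitrarily valuable, and additive agents obtain $(1-\eps)\mu_i$. The factor $1-1/e$ is NP-hard to beat even for an agent with no competitors, and with only $n-1$ disjoint solutions no positive factor is possible. For many agents and small items, we get the same factors with respect to the feasible maximin share.

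Our main tool is a rounding protocol in which agents hand items to one another along random chains. Without looking at the objectives, it rounds any feasible fractional allocation with entries at most $\delta$, respects every agent's matroid, and preserves in expectation a $1-4\sqrt\delta$ fraction of the multilinear value of every non-negative monotone submodular function.
\end{abstract}

\section{Introduction}

An agent who maximizes a monotone submodular function subject to a matroid constraint can efficiently secure a $1-1/e$ fraction of the optimum \cite{CCPV}, and no more unless $\mathrm{P}=\mathrm{NP}$ \cite{Feige}. Now suppose that $n$ such agents draw on one ground set and that their solutions must be disjoint, as when several firms recruit seed users from one social network. How much does each of them lose to the competition?

Amanatidis, Birmpas, Lazos, Leonardi, and Reiffenh\"auser \cite{ABLLR} proposed to study this question on \emph{robust} instances, where every agent has $\Omega(n)$ disjoint good solutions. Suppose that every agent has $(1+\gamma)n$ disjoint optimal solutions and a matroid constraint. Their greedy policies for the Round-Robin protocol then achieve a factor of $1/(2+1/\gamma)$ for monotone objectives and $1/(6+4/\gamma)$ for non-monotone ones. On arbitrary instances they efficiently obtain $1/7$ and $1/21$ of the feasible maximin share, respectively. They ask how much can be gained from richer protocols.

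Part of this loss might appear unavoidable, even for a central planner. Disjointness is a second matroid constraint on agent--item pairs, and the best published polynomial-time factor for a submodular function over two matroids is $1/2-\eps$ \cite{LSV}. That bound concerns only the sum of the objectives, whereas we want a guarantee for every agent. We show that on robust instances the loss can nevertheless be removed.

\smallskip\noindent\textbf{Our Contribution.}
Let $\fmms_i(N)$ be the largest $\mu$ such that agent $i$ has $N$ disjoint feasible sets of value at least $\mu$. Thus $\fmms_i(n)$ is the feasible maximin share. Each agent may have a different matroid.
\begin{itemize}
\item \textbf{Optimal ex-post guarantees.} For fixed $\eps>0$ and $N\ge\max\{(1+\eps)n,c(\eps)\}$, we find in randomized polynomial time an allocation that gives every agent at least $(1-1/e-\eps)\fmms_i(N)$, for monotone and non-monotone objectives alike. Additive agents get $(1-\eps)\fmms_i(N)$. Agents may also have different parameters $N_i\ge c(\eps)$, provided that $\sum_i1/N_i\le1-\eps$ (Theorem~\ref{thm:main}).

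\item \textbf{Almost lossless rounding.} Our Relay protocol rounds feasible fractional allocations with entries at most $\delta$, losing a $4\sqrt\delta$ fraction in expectation for monotone objectives (Theorem~\ref{thm:relay}). It receives only fractional claims and exchange rules from the agents.

\item \textbf{Maximin share guarantees.} Monotone agents obtain $(1-1/e-O(1/\sqrt n))\fmms_i(n)$ in expectation on every instance (Corollary~\ref{cor:exante}). If $n$ is large and single items are small relative to the shares, then all agents, monotone or not, obtain $(1-1/e-\eps)\fmms_i(n)$ ex post (Corollary~\ref{cor:small}).

\item \textbf{Limits.} Section~\ref{sec:limits} shows that the factor $1-1/e$ and the leading term $n$ in the robustness requirement are best possible. It also shows that, for $N$ close to $n$ and $n$ large, no Round-Robin policy can guarantee much more than $1/2$.
\end{itemize}
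For non-monotone objectives, our factor exceeds the value-oracle barrier of $0.478$ for a single agent on general instances \cite{OV}. So robustness removes the cost of non-monotonicity as well. The constant $c(\eps)$ and the exponent of the running time in Theorem~\ref{thm:main} are very large. Theorem~\ref{thm:relay} and Corollary~\ref{cor:exante} do not involve such constants.

\smallskip\noindent\textbf{Technical Challenges.}
Without constraints, a fractional allocation can be rounded item by item. With matroid constraints, an agent who receives an item may have to release another one, which should then go to somebody else, and so on. If this chain returns to an agent, it creates positive correlations within their bundle, and these destroy submodular value. If chains are stopped early, items are wasted. We sample chains of expected length $O(1/\sqrt\delta)$ and cut them whenever an agent reappears. Each agent then sees only single exchanges, while the waste is $O(\sqrt\delta)$ at every item and in every state.

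The second difficulty is to turn expectations into guarantees for everyone when a solution may consist of a few valuable items. Guessing those items and then approximating the rest incurs two separate losses. Instead, we guess a large family of alternatives for each valuable item and optimize the rest while these alternatives are gradually mixed in. We then extract a \emph{kit}: a structure in which every combination of alternatives is feasible and good. Kits also come with monotone lower bounds on the objective, which is how non-monotonicity is handled. Rounding random kits serves almost all agents, and the others are served from a small reserve of items.

\smallskip\noindent\textbf{Related Work.}
The closest work is \cite{ABLLR}, from which we take the model and the benchmarks. Its results cover general $p$-systems, which ours do not. For unconstrained monotone submodular valuations, Ben Uziahu and Feige \cite{UF} obtain $10/27$ of the maximin share for every $n$, improving on the $1/3$ of Ghodsi et al.\ \cite{GHSSY}. Boehmer \cite{Boehmer} obtains $2/5$ for identical valuations and also bounds integrality gaps under matroid constraints in that case. Comparing with a partition into more than $n$ bundles goes back to Budish \cite{Budish}. For this relaxation, and for guarantees to most of the agents, see \cite{HSS,EG}. We make no claim of novelty for unconstrained additive valuations.

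For a single matroid, lossless rounding is due to Calinescu et al.\ \cite{CCPV} and Chekuri, Vondr\'ak, and Zenklusen \cite{CVZ10}. Cutting alternating paths into short pieces is a known tool for two matroids \cite{LSV,CVZ11,CRSVZ}; the rounding of \cite{CVZ11} gives concentration for linear functions. Our analysis of one agent's exchanges (Lemma~\ref{lem:rates}) follows the Poisson-process approach of Ganz Rozenman et al.\ \cite{GKSS}; see also \cite{KOSS}. The new part is the coupling of many such processes so that the solutions stay disjoint. We also use measured continuous greedy \cite{FNS}, multiplicative weights \cite{AHK}, and a stealing argument in the style of \cite{GHSSY}.

\section{Preliminaries}

Let $M$ be a set of $m$ items. Agent $i\in[n]$ has a submodular function $f_i:2^M\to\mathbb{R}_{\ge0}$ with $f_i(\emptyset)=0$ and a matroid $\I_i$ of \emph{feasible} sets, given by value and independence oracles. An \emph{allocation} consists of disjoint sets $S_i\in\I_i$; items may remain unallocated. We write $\opt_i=\max_{S\in\I_i}f_i(S)$ and
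\[\fmms_i(N)=\max\Big\{\min_{t\in[N]}f_i(O_t)\ :\ O_1,\dots,O_N\in\I_i\text{ are disjoint}\Big\}.\]
As in \cite{ABLLR}, an instance is \emph{$(N,\beta)$-robust} with respect to $i$ if there are $N$ disjoint feasible sets of average value at least $\opt_i/\beta$. For $\beta=1$ this means $\fmms_i(N)=\opt_i$. Let $\rho(f)=1$ if $f$ is additive, that is, if $f(M)=\sum_jf(\{j\})$, and let $\rho(f)=1-1/e$ otherwise.

We write $P(\I)$ for the matroid polytope. One can optimize over it and decompose its points into independent sets in polynomial time, and one can also minimize submodular functions in polynomial time \cite{GLS}. For $x\in[0,1]^M$, the random set $\R(x)$ contains each item $j$ independently with probability $x_j$. \emph{With high probability} means with failure probability at most $2^{-m}$, and running times are in expectation.

\begin{definition}
A random set $S$ \emph{dominates} $x$ if $\E\phi(S)\ge\E\phi(\R(x))$ for every monotone submodular $\phi$. It \emph{strongly dominates} $x$ if this holds for every submodular $\phi$.
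\end{definition}

We use four known results. In the first, the second inequality is the first one applied to $D\mapsto\phi(A\setminus D)$.

\begin{lemma}[\cite{BFNS}]\label{lem:sample}
Let $\phi\ge0$ be submodular, let $A$ be fixed, and let $D$ be a random set containing each item with probability at most $p$, not necessarily independently. Then $\E\phi(A\cup D)\ge(1-p)\phi(A)$ and $\E\phi(A\setminus D)\ge(1-p)\phi(A)$.
\end{lemma}

\begin{theorem}[\cite{CVZ10}]\label{thm:chernoff}
If $h\ge0$ is monotone submodular with marginals at most $\tau$, and $\mu=\E h(\R(x))$, then $\Pr[h(\R(x))\le(1-\eps)\mu]\le e^{-\eps^2\mu/(2\tau)}$.
\end{theorem}

\begin{theorem}[\cite{Finner,GLSS}]\label{thm:read}
Consider $r$ events, each of probability at least $p$, that are determined by independent random variables. If each variable affects at most $b$ of the events, then the probability that at most $(p-t)r$ of them occur is at most $e^{-2t^2r/b}$.
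\end{theorem}

A \emph{transversal} of disjoint sets $X_1,\dots,X_d$ consists of one element from each.

\begin{theorem}[\cite{Erdos}]\label{thm:box}
For all $d,t\in\mathbb{N}$ and $\gamma>0$, the following holds for all sufficiently large $L$. If $X_1,\dots,X_d$ are disjoint sets of size $L$, then any family of at least $\gamma L^d$ transversals contains all transversals of some sets $W_1\subseteq X_1,\dots,W_d\subseteq X_d$ of size $t$.
\end{theorem}

We also need two elementary facts. First, for submodular $\phi$ and $X\subseteq Y$, put $\phi[X,Y]=\min_{X\subseteq Z\subseteq Y}\phi(Z)$. Taking the union and the intersection of two minimizers gives
\begin{equation}\label{eq:min}
\phi[X,Y]+\phi[X',Y']\ge\phi[X\cup X',Y\cup Y']+\phi[X\cap X',Y\cap Y'].
\end{equation}
Second, if $f$ is an objective and $f(O)>0$, then there are a \emph{core} $O'\subseteq O$ and positive \emph{core weights} $w$ on $O'$ such that
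\begin{equation}\label{eq:core}
w(O')=1\quad\text{and}\quad f(X)\ge f(O)\,w(X)\ \text{ for all }X\subseteq O'.
\end{equation}
To get them, take the marginals along any ordering of $O$, keep the positive ones, and normalize.

\begin{lemma}\label{lem:tail}
Let $h\ge0$ be monotone submodular with marginals at most $\tau$, and let $0<\eps<1/4$. If $S$ dominates $x$ and $\E h(\R(x))\ge a$ for some $a\in[1/2,1]$, then $\Pr[h(S)<a-2\eps]\le\eps^{-1}e^{-\eps^2/(4\tau)}$.
\end{lemma}
\begin{proof}
Let $\theta=a-\eps$. The function $\min\{h,\theta\}$ is monotone submodular. By domination and Theorem~\ref{thm:chernoff}, $\E(\theta-h(S))_+\le\E(\theta-h(\R(x)))_+\le e^{-\eps^2/(4\tau)}$. Now apply Markov's inequality.
\end{proof}

The last lemma is a version of measured continuous greedy \cite{FNS}.

\begin{lemma}\label{lem:cg}
Let $g$ be submodular with $g(\emptyset)=0$ and $0\le g\le m$. Let $Q\subseteq[0,\delta]^M$ be a polytope over which we can optimize linear functions efficiently. Suppose that $Q$ contains $\frac1L\sum_{\ell=1}^L\one_{O_\ell}$ for some unknown sets of average $g$-value $A$. In time polynomial in $m$ and $1/\eta$, we find with high probability $u\in Q$ such that $\E g(\R(u))\ge(1-\delta)^2\rho(g)A-\eta$.
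\end{lemma}
\begin{proof}
Let $\Gamma(u)=\E g(Z)$, where $Z=\R(1-e^{-u})$. Then $\partial_j\Gamma(u)=\E[g(Z+j)-g(Z)]$. For $u\in[0,\delta]^M$, submodularity and Lemma~\ref{lem:sample} give
\[\langle\nabla\Gamma(u),\one_{O_\ell}\rangle\ge\E g(Z\cup O_\ell)-\Gamma(u)\ge(1-\delta)g(O_\ell)-\Gamma(u).\]
If $g$ is additive, the final bound holds without the term $-\Gamma(u)$.

Start from $u=0$ and take $J=\lceil2m^3/\eta\rceil$ steps $u\gets u+v/J$. Here $v\in Q$ maximizes $\langle\nabla\Gamma(u),v\rangle$ up to an error of $\eta/2$, with the gradient estimated by sampling. The second derivatives of $\Gamma$ are at most $2m$ in absolute value, so each step gains at least $((1-\delta)A-\Gamma(u)-\eta)/J$, again without $-\Gamma(u)$ in the additive case. Hence the final point lies in $Q$ and has $\Gamma(u)\ge(1-\delta)\rho(g)A-\eta$. Finally, $\R(u)$ is obtained from $Z$ by adding items independently with probabilities at most $\delta$, so $\E g(\R(u))\ge(1-\delta)\Gamma(u)$.
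\end{proof}

\section{The Effectiveness of Passing Items Along}\label{sec:relay}

\begin{theorem}\label{thm:relay}
Let $\delta\le1/16$. Let $y_i\in P(\I_i)\cap[0,\delta]^M$ for $i\in[n]$, with $\sum_iy_{ij}\le1$ for every item $j$. In time polynomial in $n$, $m$, and $1/\delta$, we can sample an allocation in which every $S_i$ dominates $(1-4\sqrt\delta)y_i$.
\end{theorem}

By Lemma~\ref{lem:sample}, it follows that $\E f_i(S_i)\ge(1-4\sqrt\delta)\E f_i(\R(y_i))$ for monotone objectives. We begin with the point of view of one agent. The symbol $\bot$ stands for no item.

\begin{lemma}\label{lem:exchange}
Given $y\in P(\I)$ and $S\in\I$, we can efficiently compute distributions $q(j,\cdot)$ on $S\cup\{\bot\}$, for $j\notin S$ with $y_j>0$, such that $S+j-z\in\I$ whenever $q(j,z)>0$, and
\begin{equation}\label{eq:rule}
\sum_{j\notin S}y_j\,q(j,z)\le1-y_z\quad\text{for all }z\in S.
\end{equation}
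\end{lemma}
\begin{proof}
Write $y=\sum_B\nu_B\one_B$ as a convex combination of independent sets. Fix $B$ and let $J=\{j\in B\setminus S:S+j\notin\I\}$. For $J'\subseteq J$, let $Y$ consist of the items of $S\setminus B$ that lie in the circuit of $S+j$ for some $j\in J'$. The independent set $J'\cup(S\cap B)$ is spanned by $Y\cup(S\cap B)$, so $|J'|\le|Y|$. By Hall's theorem, there is an injection $\pi_B:J\to S\setminus B$ with $S+j-\pi_B(j)\in\I$. Put $\pi_B(j)=\bot$ for the other $j\in B\setminus S$.

Given $j$, choose $B\ni j$ with probability $\nu_B/y_j$ and output $\pi_B(j)$. The left-hand side of \eqref{eq:rule} is then at most $\sum_{B\not\ni z}\nu_B=1-y_z$.
\end{proof}

We call $q$, as a function of the current set $S$, an \emph{exchange rule}.

\begin{lemma}\label{lem:rates}
Let $S_t\subseteq M$ be a function of the state of a finite continuous-time Markov chain, with $S_0=\emptyset$. Suppose that each transition adds at most one item and removes at most one item. Suppose also that, in every state, each $j\notin S_t$ is added at rate $x_j$ and each $j\in S_t$ is removed at rate at most $1-x_j$. Then $S_t$ dominates $(1-e^{-t})x$. The domination is strong if all removal rates equal $1-x_j$.
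\end{lemma}
\begin{proof}
For submodular $\phi$, let $\phi_u(S)=\E\phi(\R(e^{-u}\one_S+(1-e^{-u})x))$. This is an average of functions $S\mapsto\phi((S\cap Z)\cup Z')$. So it is submodular, and it is monotone if $\phi$ is. Write $D_j=\phi_u(S+j)-\phi_u(S-j)$. By multilinearity,
\[\frac{d}{du}\phi_u(S)=\sum_{j\notin S}x_jD_j-\sum_{j\in S}(1-x_j)D_j.\]
A transition that adds $j$ and removes $z$ changes $\phi_u$ by at least $D_j-D_z$, by submodularity; here $D_\bot=0$. Hence the expected rate of change of $\phi_u$ due to transitions is at least $\frac{d}{du}\phi_u(S)$. If some removal rate is below $1-x_j$, this step uses $D_j\ge0$, which holds for monotone $\phi$. So $\E\phi_{t-s}(S_s)$ is non-decreasing in $s$, and $\E\phi(S_t)\ge\phi_t(\emptyset)$.
\end{proof}

We will later use the following \emph{solo process} for a point $y\in P(\I)$. Each item $j$ has an independent Poisson clock of rate $y_j$. When it rings and $j\notin S$, we add $j$ and remove an item according to the exchange rule. In addition, each $z\in S$ is dropped at a rate equal to the slack in \eqref{eq:rule}. Starting from $\emptyset$, the set at time $t$ is independent, strongly dominates $(1-e^{-t})y$, and contains only items whose clocks have rung.

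We now turn to many agents. Let $q_i$ be an exchange rule for $y_i$, and set
\[\kappa=\sqrt\delta,\qquad a=1-3\kappa,\qquad\theta=(1-\kappa)/a,\qquad x_i=a\,y_i.\]
In a state $(S_1,\dots,S_n)$, a \emph{move} is a triple $e=(i,j,z)$ in which agent $i$ \emph{takes} $j\notin S_i$ and \emph{releases} $z\in S_i\cup\{\bot\}$. Its rate is $\lambda_e=x_{ij}q_i(j,z)$. For an item $z$, let $\rel(z)$ and $\take(z)$ be the total rates of the moves that release $z$ and that take $z$. Both are at most $a$, by \eqref{eq:rule} and by $\sum_iy_{iz}\le1$. Let $\take(\bot)=0$.

\begin{protocol}[Relay]\label{prot:relay}
Start with empty sets and run until time $\ln(1/\kappa)$. Each move $e$ of the current state is triggered at rate $\lambda_e$. When this happens, build a sequence of moves of the current state, starting from $(e)$.
\begin{enumerate}
\item If the first move takes $j$, prepend a move that releases $j$, choosing each such move $e'$ with probability $\theta\lambda_{e'}$. Repeat until no move is chosen.
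\item If the last move releases $z$, append a move that takes $z$, choosing each such move $e'$ with probability $\theta\lambda_{e'}$. Repeat until no move is chosen.
\item Cut the sequence into \emph{pieces}, by cutting right before each move whose agent currently holds an item taken by an earlier move of the sequence.
\item If the triggered move is the first of its piece, execute all moves of that piece simultaneously. The item it takes is removed from its holder, if there is one. Otherwise, do nothing.
\end{enumerate}
\end{protocol}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relay}}]
Each extension in steps 1 and 2 happens with total probability at most $\theta a=1-\kappa$. So the protocol is well defined, and the expected number of moves on either side of $e$ is at most $1/\kappa$. The total trigger rate is at most $m$, which gives the running time. We verify the assumptions of Lemma~\ref{lem:rates} for each agent, in an arbitrary state.

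\emph{Single exchanges.} Consider a sequence of moves $e_t=(i_t,j_t,z_t)$, $t\in[r]$, so that $j_{t+1}=z_t$. Agent $i_t$ holds $j_{t+1}$ but not $j_t$. Thus consecutive moves have different agents. If $i_s=i_t$ with $s\le t-2$, then $i_t$ holds $j_{s+1}$ and there is a cut before $e_t$. So the agents who move in one piece are distinct. The holder of the first item taken in a piece does not move in it: they cannot make the first move, and any later move of theirs is preceded by a cut. Hence executing a piece keeps the sets feasible and disjoint, and each agent gains at most one item and loses at most one.

\emph{Additions.} The rate at which the above sequence is generated, with the triggered move in position $t$, is
\[\theta^{r-1}\,\big(1-\theta\,\rel(j_1)\big)\big(1-\theta\,\take(z_r)\big)\prod_{s=1}^r\lambda_{e_s}.\]
This does not depend on $t$. So each position of each sequence is executed at the same rate at which it is the triggered position. Summing over all sequences and all positions occupied by a move $e$, we see that $e$ is executed at rate exactly $\lambda_e$. Thus $j\notin S_i$ is added to $S_i$ at rate $x_{ij}$.

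\emph{Removals.} The holder of an item $z$ loses it either by releasing it, which happens at rate $\rel(z)$, or because an executed piece starts by taking it. In the second case, a move $(i,z,\cdot)$ is triggered and either has no predecessor or is preceded by a cut. Triggers with no predecessor have total rate $\take(z)(1-\theta\,\rel(z))$.

A cut requires $i$ to hold an item taken by a predecessor. The distribution of the predecessors depends on $z$ but not on $i$, and each predecessor accounts for at most one agent. Since $x_{iz}\le\delta$, triggers with a cut have total rate at most $\delta/\kappa=\kappa$. Altogether, $z$ is removed at rate at most
\[\rel(z)+a\big(1-\theta\,\rel(z)\big)+\kappa=a+\kappa\,\rel(z)+\kappa\le1-\kappa\le1-\delta.\]
By Lemma~\ref{lem:rates}, the final $S_i$ dominates $(1-\kappa)x_i\ge(1-4\kappa)y_i$.
\end{proof}

\begin{corollary}\label{cor:exante}
For monotone objectives and matroid constraints, we can sample in polynomial time an allocation with $\E f_i(S_i)\ge(1-1/e-O(1/\sqrt n))A_i$ for all $i$. Here $A_i$ is the largest average value of $n$ disjoint feasible sets of agent $i$. In particular, $A_i\ge\fmms_i(n)$, and $A_i\ge\opt_i/\beta$ under $(n,\beta)$-robustness.
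\end{corollary}
\begin{proof}
We may assume $n\ge16$ and $A_i>0$. Agent $i$ ignores infeasible singletons and scales $f_i$ so that the best singleton has value $1$. Then $f_i\le m$ and $A_i\ge1/n$. The agent computes $y_i$ by Lemma~\ref{lem:cg} with $Q=P(\I_i)\cap[0,1/n]^M$ and $\eta=1/n^2$. Apply Theorem~\ref{thm:relay} with $\delta=1/n$.
\end{proof}

Here agent $i$'s guarantee holds whatever the others submit, as long as their vectors lie in $[0,1/n]^M$ and their exchange rules satisfy \eqref{eq:rule}. The protocol can check both conditions without knowing any objective or matroid.

\section{Optimal Guarantees for Robust Instances}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\eps_0>0$ there are a constant $c$ and a randomized polynomial-time algorithm with the following property. Let the agents have non-negative submodular objectives, not necessarily monotone, and matroid constraints. Given integers $N_i\ge c$ with $\sum_i1/N_i\le1-\eps_0$, the algorithm returns with high probability an allocation such that
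\[f_i(S_i)\ge(\rho(f_i)-\eps_0)\,\fmms_i(N_i)\qquad\text{for all }i\in[n].\]
\end{theorem}

Fix $\eps\le\min\{\eps_0/30,1/200\}$ with $1/\eps\in\mathbb{N}$. Let $K$ be a sufficiently large multiple of $1/\eps$, and let $c$ be sufficiently large in terms of $K$. Put $\Lambda=\lceil\ln^2K\rceil$ and $k^*=\Lambda^{1/\eps}$. A \emph{scale} is a number $k\in\{1,\Lambda,\dots,\Lambda^{1/\eps-1}\}$, and we write $\tau_k=1/(k\Lambda)$. All our requirements on $K$ can be met because $k^*$ is polylogarithmic in $K$. In particular, for every scale $k$,
\begin{equation}\label{eq:union}
(2K)^k\,\eps^{-1}e^{-\eps^2/(4\tau_k)}\le1/K\qquad\text{and}\qquad(2K)^k\,\eps^{-1}e^{-\eps^2K/2}\le1/K.
\end{equation}

\begin{definition}\label{def:kit}
Let $f$ be an objective, $\I$ a matroid, and $\alpha=\rho(f)-7\eps$. A \emph{kit} consists of a scale $k$ and disjoint sets $W_1,\dots,W_d,V$, with $d\le k$, such that:
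\begin{enumerate}
\item each \emph{slot} $W_s$ has $(1+3\eps)K$ items, and every transversal of the slots is independent;
\item $V$ is a union of $K$ independent sets;
\item each transversal $T$ comes with a monotone submodular $h_T:2^V\to\mathbb{R}_{\ge0}$, with marginals at most $\tau_k$, such that $h_T(Y)\le f(T\cup Y)$ for all $Y\subseteq V$;
\item $\bar h_T(V)\ge\alpha$ for all $T$, where $\bar h_T(Y)=\E h_T(\R(\one_Y/K))$.
\end{enumerate}
Its \emph{support} is $V\cup\bigcup_sW_s$. An \emph{$N$-portfolio} is a list of $r=\lceil N\eps^{-2}\ln m\rceil$ kits in which every item lies in at most $(1+10\eps)Kr/N$ supports.
\end{definition}

Let $T$ be a transversal and let $C\subseteq V$ be independent. By matroid augmentation, we can make $T\cup C$ independent by discarding at most $d$ items of $C$. We call this \emph{trimming}. Since $d\tau_k\le1/\Lambda\le\eps$, the trimmed set has value at least $h_T(C)-\eps$.

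We say that $(f,\I)$ is \emph{$N$-supplied} if, for all prices $p\in\mathbb{R}_{\ge0}^M$ with $p(M)=N$, there are at least $\eps N/4$ disjoint independent sets, each of value at least $1$ and price at most $1+\eps$. This holds if there are $N$ disjoint independent sets of value at least $1$, because at most $N/(1+\eps)$ of them can cost more than $1+\eps$.

\begin{lemma}\label{lem:portfolio}
Let $c\le N\le2m$. There is a randomized polynomial-time algorithm that, with high probability, either returns an $N$-portfolio or reports failure, and does not report failure if $(f,\I)$ is $N$-supplied.
\end{lemma}

We postpone the proof of the lemma to Section~\ref{sec:kits}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\nu$ be the $N_i$-th largest value of a feasible singleton of agent $i$, or $0$ if there is none. Then $\nu\le\fmms_i(N_i)\le m\nu$, since one of any $N_i$ disjoint sets avoids the best $N_i-1$ singletons. Agents with $\nu=0$ receive nothing, so we may assume $N_i\le m$.

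For agent $i$, run Lemma~\ref{lem:portfolio} on $f_i/\mu$ for all positive numbers $\mu=f_i(\{j\})(1+\eps)^t$ with $j\in M$, $t\in\mathbb{Z}$, and $1/4\le(1+\eps)^t\le m$. Let $\mu_i$ be the largest one that succeeds, so $\mu_i\ge\fmms_i(N_i)/(1+\eps)$. Rescale so that $\mu_i=1$, and let $\alpha_i=\rho(f_i)-7\eps$. We show how to give everyone value at least $\alpha_i-8\eps$ with probability at least $1/2$. This outcome can be checked, so repetition proves the theorem with a loss of $16\eps\le\eps_0$.

\smallskip\emph{Phase 1: serving almost everyone.}
Put each item in a \emph{reserve} $H$ independently with probability $\eps$. Each agent independently draws a uniformly random kit from their portfolio. Let $D_i$ be the set of items that lie in the drawn supports of at least $K$ agents other than $i$. The expected number of drawn supports containing a given item is at most $(1+10\eps)K\sum_i1/N_i\le(1-\eps)K$, where we use only $\sum_i1/N_i\le1-11\eps$. By the Chernoff bound,
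\[\Pr[j\in D_i]\le\xi:=e^{-\eps^2K/2}.\]
Note that $D_i$, $H$, and the kit of agent $i$ are independent.

Agent $i$ selects $K$ items outside $H\cup D_i$ from each slot, and lets $V'=V\setminus(H\cup D_i)$. Let $y_i$ equal $1/K$ on the selected items and on $V'$, and $0$ elsewhere. If the selection is impossible, let $y_i=0$. Consider the direct sum of rank-one uniform matroids on the slots with the restriction of $\I_i$ to $V'$. The vector $y_i$ lies in its polytope. By the definition of $D_i$, at most $K$ agents have $y_{ij}>0$ for any item $j$.

Apply Theorem~\ref{thm:relay} to these matroids with $\delta=1/K$. An agent who gets an item from every slot trims their set, and is \emph{served} if the result has value at least $\alpha_i-8\eps$. We claim that each agent is unserved with probability at most $K^{-1/3}$. Fix agent $i$ and their kit, which has at most $(2K)^k$ transversals.

First, the selection is impossible with probability at most $2Kk\xi+ke^{-\eps^2K}\le1/K$. The first term bounds the probability that a slot meets $D_i$. The second is Hoeffding's bound, as each slot has at least $(1+\eps)K$ items outside $H$ in expectation.

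Second, each $\bar h_T$ is non-negative, monotone, and submodular, with marginals at most $\tau_k$. By Lemma~\ref{lem:sample}, $\E\bar h_T(V\setminus H)\ge\alpha_i-\eps$. By Lemma~\ref{lem:tail} and \eqref{eq:union}, we have $\bar h_T(V\setminus H)\ge\alpha_i-3\eps$ for all $T$, except with probability $1/K$. Given $H$, deleting $D_i$ loses an expected fraction of at most $\xi$, again by Lemma~\ref{lem:sample}. So it loses more than an $\eps$ fraction with probability at most $\xi/\eps$. By \eqref{eq:union}, except with total probability $2/K$,
\[\bar h_T(V')\ge\alpha_i-4\eps\qquad\text{for all }T.\]

Third, condition on $H$ and on all the kits, and suppose that none of these failures occurred. Let $\eta=4/\sqrt K\le\eps$. The rounded set $S_i$ dominates $(1-\eta)y_i$, so it contains each selected item with probability at least $(1-\eta)/K$. It contains at most one item per slot, so it misses a given slot with probability at most $\eta$. Also, $\E h_T(\R((1-\eta)\one_{V'}/K))\ge\alpha_i-5\eps$. By Lemma~\ref{lem:tail} and \eqref{eq:union}, we have $h_T(S_i\cap V)\ge\alpha_i-7\eps$ for all $T$, except with probability $1/K$. This covers the transversal that the agent actually receives, and trimming costs at most $\eps$.

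The total failure probability is at most $4/K+k\eta\le K^{-1/3}$, as claimed. By Markov's inequality, with probability at least $0.9$ the set $B$ of unserved agents satisfies
\begin{equation}\label{eq:few}
\sum_{i\in B}1/N_i\le10K^{-1/3}.
\end{equation}

\smallskip\emph{Phase 2: finding spare sets in the reserve.}
For every agent $i$ and each of the $r$ kits in their portfolio, perform the following experiment. Give each item of the support a Poisson clock of rate $1/K$, and let $Z$ be the set of items whose clocks ring by time $\Lambda$. Use these clocks to run the solo process for $\one_V/K$ until time $\Lambda$, obtaining $C\subseteq Z$. If $Z$ meets every slot, let $T$ consist of the first item of $Z$ in each slot, and trim $T\cup C$. Call the result a \emph{spare set} if its value is at least $\alpha_i-4\eps$.

A slot is missed with probability at most $e^{-\Lambda}$. The set $C$ is independent of $T$ and dominates $(1-e^{-\Lambda})\one_V/K$. By Lemma~\ref{lem:tail} with $a=\alpha_i-\eps$, the experiment yields a spare set with probability at least $3/4$.

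We couple the experiments with the reserve so that $Z\subseteq H$. Each item of the support should lie in $Z$ with probability $\zeta=1-e^{-\Lambda/K}\le\Lambda/K\le\eps$. So we form $Z$ by keeping each support item of $H$ with probability $\zeta/\eps$, and then sample the clocks conditionally on $Z$. Apart from $H$, each experiment uses fresh randomness. Each one has the distribution described above.

The event $j\in H$ affects at most $2Kr/N_i$ of agent $i$'s experiments. By Theorem~\ref{thm:read}, fewer than $r/2$ of them succeed with probability at most $e^{-N_i/(16K)}\le1/(10N_i)$, since $N_i\ge c$. These bounds sum to at most $0.1$.

Given $H$, the number of agent $i$'s sets $Z$ that contain an item $j$ is a sum of independent indicators with mean at most $2\Lambda r/(\eps N_i)$. Since $r/N_i\ge\eps^{-2}\ln m$, it exceeds twice this bound with probability at most $m^{-10}$. We take a union bound over items and over the $n\le\max_iN_i$ agents. With probability at least $0.8$, for all $i$ and $j$,
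\begin{equation}\label{eq:spread}
\text{a uniformly random spare set of agent $i$ contains $j$ with probability at most }\frac{8\Lambda}{\eps N_i}.
\end{equation}

\smallskip\emph{Phase 3: serving the rest.}
Assume \eqref{eq:few} and \eqref{eq:spread}, which hold together with probability at least $1/2$. The agents of $B$ start with nothing. At all times, each $i\in B$ holds part of the core of one of their spare sets, of core weight $\sigma_i\in[0,1]$. Consider the potential $\sum_{i\in B}\sigma_i/N_i\le1$.

While some $\sigma_i<1-\eps$, agent $i$ gives up their items and takes the whole core of one of their spare sets, removing its items from any other holders. They choose the spare set that decreases the other agents' terms of the potential the least. Averaging over the spare sets shows that this decrease is at most
\[\frac{8\Lambda}{\eps N_i}\sum_{i'\in B}\frac{\sigma_{i'}}{N_{i'}}\le\frac{80\Lambda K^{-1/3}}{\eps N_i}\le\frac{\eps}{2N_i}.\]
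Their own term increases by more than $\eps/N_i$. So the process ends after $O(m/\eps)$ steps. By \eqref{eq:core}, each $i\in B$ then holds a feasible set of value at least $(1-\eps)(\alpha_i-4\eps)\ge\alpha_i-8\eps$. These sets lie in $H$, which Phase 1 did not use.
\end{proof}

\subsection{Implications to Robust Optimization and Constrained Fair Division}

\begin{corollary}\label{cor:robust}
For every $\eps_0\in(0,1)$ there is a constant $c$ such that the following holds for non-negative submodular objectives and matroid constraints. If the instance is $(N,1)$-robust with respect to every agent for some $N\ge\max\{(1+\eps_0)n,c\}$, then in randomized polynomial time we can give every agent at least $(\rho(f_i)-\eps_0)\opt_i$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps_0/2$ and all $N_i=\lceil\max\{(1+\eps_0)n,c\}\rceil$.
\end{proof}

When items are small, the additional bundles are not needed. The bound on item values below does not depend on $n$ or $m$.

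\begin{corollary}\label{cor:small}
For every $\eps_0>0$ there are constants $c,\gamma>0$ such that the following holds for non-negative submodular objectives and matroid constraints. If $n\ge c$ and $f_i(\{j\})\le\gamma\,\fmms_i(n)$ for all $i,j$, then in randomized polynomial time we can give every agent at least $(\rho(f_i)-\eps_0)\fmms_i(n)$.
\end{corollary}
\begin{proof}
Let $\gamma=\eps$ and $N=n/(1-11\eps)$. Ignore agents with share zero, so that $N\le2m$, and scale the other shares to $1$. Take prices with $p(M)=N$. Among the $n$ sets that define agent $i$'s share, at least $\eps n/2\ge\eps N/4$ cost at most $(1+\eps)/(1-11\eps)$. By \eqref{eq:core}, their core weights are at most $\eps$.

From each such core, delete items in decreasing order of price per unit of weight, until the deleted weight is at least $11\eps$. This removes at least an $11\eps$ fraction of the price and at most $12\eps$ of the weight. So $(f_i/\mu,\I_i)$ is $N$-supplied for every $\mu\le1-12\eps$. The search in the proof of Theorem~\ref{thm:main} therefore finds $N$-portfolios with $\mu_i\ge(1-12\eps)/(1+\eps)$. The three phases use only the portfolios, $c\le N\le2m$, and $n/N\le1-11\eps$. They give every agent at least $\rho(f_i)-28\eps$.
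\end{proof}

\section{Dealing With Valuable Items and Non-Monotone Objectives}\label{sec:kits}

It remains to construct portfolios. Throughout this section we consider one agent and write $\rho=\rho(f)$.

\begin{lemma}\label{lem:kit}
Let $N\ge c$ and let $p\ge0$ satisfy $p(M)=N$. There is a randomized polynomial-time algorithm that, with high probability, either returns a kit whose support costs at most $(1+7\eps)K$ or reports failure, and does not report failure if $(f,\I)$ is $N$-supplied.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:portfolio}}]
Call Lemma~\ref{lem:kit} $r$ times, reporting failure if any call does. In each call, let $p_j$ be proportional to $(1+\eps)^{n_j}$, where $n_j$ counts the earlier supports that contain $j$. Put $q=(1+7\eps)K/N$. Each call multiplies $\sum_j(1+\eps)^{n_j}$ by at most $1+\eps q$. So at the end,
\[n_j\ln(1+\eps)\le\ln m+\eps qr\le(\eps^2+\eps)qr.\]
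Since $\ln(1+\eps)\ge\eps/(1+\eps)$, we get $n_j\le(1+\eps)^2qr\le(1+10\eps)Kr/N$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kit}}]
Choose $L_0\ge K^2/\eps$ so that Theorem~\ref{thm:box} holds for all $L\ge L_0$ and $d\le k^*$, with $t=(1+3\eps)K$ and $\gamma=1/K$. Let $\delta=1/L_0$ and $L_1=L_0K^{(k^*)^2}$. We first construct a kit under the assumption that $(f,\I)$ is $N$-supplied, and then explain how to search for it.

\smallskip\emph{Step 1: alternatives for the valuable items.}
Consider the $\eps N/4$ disjoint sets of value at least $1$ and price at most $1+\eps$. For each one, sort its core by decreasing weight. The ranges of positions $(k,k\Lambda]$, over the $1/\eps$ scales $k$, are disjoint. So one of them has weight at most $\eps$. For this $k$, let $A$ consist of the first $k$ items, or the whole core if it is smaller, and let $C$ consist of the items after position $k\Lambda$. Then $A\cup C$ has weight at least $1-\eps$, and each item of $C$ has weight at most $\tau_k$.

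The \emph{type} of the set records $k$, $d=|A|$, and the numbers $\lfloor kp_j/\eps\rfloor$ for the items $j\in A$ in order. The number of types depends only on $K$ and $\eps$. Since $N\ge c$, we can find $L_1$ sets of one type. Index them by $\ell\in I$, write $A_\ell=\{a_{\ell1},\dots,a_{\ell d}\}$, and define the \emph{columns} $X_s=\{a_{\ell s}:\ell\in I\}$.

Suppose that some set of fewer than $d$ items spans more than a $1/K$ fraction of a column, but not all of it. Then restrict $I$ to the indices of the spanned items. The rank of that column strictly decreases and is now less than $d$, and no column's rank increases. So this can happen at most $d^2$ times, and we end with $L:=|I|\in[L_0,L_1]$.

Now a uniformly random transversal of the columns is independent with probability at least $1-k/K$. To see this, start from any $A_\ell$ and replace its items, one column at a time, by uniformly random items of their columns. As long as the current set is independent, its other $d-1$ items do not span the item being replaced. Hence they span at most a $1/K$ fraction of its column.

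Let $X=\bigcup_sX_s$, let $\pi_s$ be the largest price in $X_s$, and let $b=1+2\eps-\sum_s\pi_s$. Prices within a column differ by at most $\eps/k$, so $p(C_\ell)\le b$ for all $\ell\in I$.

\smallskip\emph{Step 2: optimizing the other items.}
Let $\omega_j=1$ for $j\in X$ and $\omega_j=\tau_k$ otherwise. Define
\[g(Y)=\min_{Y'\subseteq Y}\big(f(Y')+\omega(Y\setminus Y')\big)=\omega(Y)+(f-\omega)[\emptyset,Y].\]
By \eqref{eq:min}, $g$ is submodular. It can be evaluated in polynomial time, it satisfies $0\le g\le\min\{f,m\}$ and $g(Y+j)\le g(Y)+\omega_j$, and it is additive if $f$ is. The core weights on $A_\ell\cup C_\ell$ are at most $\omega$, so \eqref{eq:core} gives $g(A_\ell\cup C_\ell)\ge1-\eps$.

Let $Q$ consist of the points $\one_X/L+y$, where $y\in P(\I)\cap[0,\delta]^M$, $p\cdot y\le b$, and $y_j=0$ whenever $j\in X$ or $p_j>2$. It contains the average of the vectors $\one_{A_\ell\cup C_\ell}$. By Lemma~\ref{lem:cg} with $\eta=\eps/2$, we find such a $y$ with
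\begin{equation}\label{eq:frac}
\E g(\R(\one_X/L+y))\ge\rho-2\eps.
\end{equation}

\smallskip\emph{Step 3: a monotone lower bound.}
Run the solo process for $y$ until time $\Lambda$, independently $K$ times. Let $E_1,\dots,E_K$ be the outcomes and let $V_0$ be their union. For $T\subseteq X$ and $Y\subseteq V_0$, define
\[h_T(Y)=g[T\cup Y,\,T\cup V_0].\]
This is non-negative, monotone in $Y$, and at most $f(T\cup Y)$. By \eqref{eq:min}, it is submodular in $Y$ and also in $T$. Adding items to a minimizer shows that its marginals in $Y$ are at most $\tau_k$ and that $h_T\le h_\emptyset+|T|$. We must show that taking this minimum loses little.

From now on, $T$ is a uniformly random transversal of the columns and $Z=\R(\one_M/K)$, independent of each other and of everything else. For $Y\subseteq M\setminus X$, let
\[\psi(Y)=\E_{T,Z}\,g[T\cup(Y\cap Z),\,T\cup Y],\qquad\text{so that}\qquad\psi(V_0)=\E_T\bar h_T(V_0).\]
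By \eqref{eq:min}, $\psi$ is submodular. Each $E_t$ strongly dominates $y'=(1-e^{-\Lambda})y$. Replacing the $E_t$ one at a time by independent copies of $\R(y')$ gives $\E\psi(V_0)\ge\E\psi(Y^*)$, where $Y^*=\R(v)$ and $v_j=1-(1-y'_j)^K\le K\delta$.

Given $T$ and $Y^*\cap Z$, any further item belongs to $Y^*$ with probability at most $K\delta$. The same bound then holds for membership in the minimizer that defines $\psi(Y^*)$. Lemma~\ref{lem:sample} allows arbitrary dependence, so
\[\E\psi(Y^*)\ge(1-K\delta)\,\E g(T\cup\R(v/K)).\]
A uniformly random item of $X_s$ strongly dominates $\one_{X_s}/L$, because $\phi(Y)\le\phi(\emptyset)+\sum_{j\in Y}(\phi(\{j\})-\phi(\emptyset))$ for submodular $\phi$. Hence $T$ strongly dominates $\one_X/L$. Also, $(1-\eps/2)y\le(1-K\delta)y'\le v/K\le y$. By Lemma~\ref{lem:sample} and \eqref{eq:frac},
\begin{equation}\label{eq:psi}
\E\psi(V_0)\ge(1-K\delta)(1-\eps/2)(\rho-2\eps)\ge\rho-3\eps.
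\end{equation}

\smallskip\emph{Step 4: meeting the budget.}
The functions $p(\cdot)$, $-p(\cdot)$, and $-p(\cdot)^2$ are submodular. By strong domination, each $p(E_t)$ has mean $p\cdot y'\le b$ and variance at most $\sum_jy_jp_j^2\le2b\le4$. Let $b'=K(b+\eps)$ and $\chi=\max\{1,p(V_0)/b'\}$. Since $p(V_0)\le\sum_tp(E_t)$, we get $\E\chi\le1+2\sqrt K/(\eps K)\le1+\eps$.

With \eqref{eq:psi}, this shows that $\psi(V_0)-(\rho-4\eps)\chi$ has non-negative expectation. It is always at most $m$, so it is at least $-\eps$ with probability at least $\eps/(m+\eps)$. Fix such an outcome. It satisfies $\psi(V_0)\ge(\rho-5\eps)\chi$.

If $\chi=1$, let $V=V_0$. Otherwise, lay out the items of $V_0$ in a fixed order as arcs of lengths $p_j\le2$ around a circle. Keep the items whose starting points lie in a uniformly random arc of length $b'$. Each item is kept with probability $1/\chi$, so Lemma~\ref{lem:sample} applies to $\E_T\bar h_T$. In either case, some set $V$ of cyclically consecutive items of $V_0$ satisfies
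\[p(V)\le b'+2\qquad\text{and}\qquad a:=\E_T\bar h_T(V)\ge\rho-5\eps.\]

\smallskip\emph{Step 5: making every transversal good.}
The function $T\mapsto\bar h_T(V)$ is non-negative and submodular, so Lemma~\ref{lem:sample} gives $a\ge\bar h_\emptyset(V)/2$. Thus $\bar h_T(V)\le2a+k$ for every transversal. The fraction of transversals with $\bar h_T(V)\ge\rho-6\eps$ is therefore at least
\[\frac{a-(\rho-6\eps)}{2a+k}\ge\frac{\eps}{k+2},\]
where we used that the left-hand side is increasing in $a$. By Step 1, a fraction of at least $\eps/(k+2)-k/K\ge1/K$ of the transversals satisfy this bound and are also independent. Theorem~\ref{thm:box} gives slots $W_s\subseteq X_s$ of size $(1+3\eps)K$ all of whose transversals have both properties. Together with $V$ and the restrictions of the $h_T$ to $V$, they form a kit. Its support costs at most
\[(1+3\eps)K\sum_s\pi_s+K(b+\eps)+2\le(1+3\eps)^2K+2\le(1+7\eps)K.\]

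\smallskip\emph{The algorithm.}
Steps 2--5 need only the scale and the columns, which contain at most $k^*L_1$ items, a constant. We enumerate all choices of them with $b\ge0$. For each one, we run Step 2 and sample polynomially many sets $V_0$. We then try all cyclically consecutive $V\subseteq V_0$ and all choices of slots.

Properties 2 and 3 of Definition~\ref{def:kit} hold for every candidate. We check property 1 and the price directly. We estimate every $\bar h_T(V)\in[0,m]$ within $\eps/2$ by sampling, and accept if all estimates are at least $\rho-6.5\eps$. With high probability, every accepted candidate is a kit, and some candidate is accepted when $(f,\I)$ is $N$-supplied.
\end{proof}

\section{What Cannot Be Improved}\label{sec:limits}

\begin{proposition}
Fix $n,N\ge1$ and $\eps>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm gives even one agent $(1-1/e+\eps)\opt_i$ on all $(N,1)$-robust instances with coverage objectives and cardinality constraints.
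\end{proposition}
\begin{proof}
Take an instance of maximum $k$-coverage, make $N$ copies of each set, and give the resulting objective and the cardinality bound $k$ to every agent. The copies of an optimal solution show that the instance is $(N,1)$-robust. Any feasible bundle yields a solution of the same value for the original instance, which is NP-hard to approximate within $1-1/e+\eps$ \cite{Feige}.
\end{proof}

\begin{example}[Robustness is needed]
With $n-1$ items and $f_i(S)=\min\{|S|,1\}$, the instance is $(n-1,1)$-robust and some agent gets nothing.

Nor does $N=n$ suffice for every $n$. Let two agents share the items $a,b,c,d$, and let each take at most one of $a,c$ and at most one of $b,d$. Agent 1 counts how many of the sets $\{a,d\},\{b,c\}$ their bundle meets. Agent 2 does the same for $\{a,b\},\{c,d\}$. The optimal solutions are $\{a,b\},\{c,d\}$ for agent 1 and $\{a,d\},\{b,c\}$ for agent 2. So the instance is $(2,1)$-robust, but some agent gets at most half of their optimum.
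\end{example}

\begin{example}[Matroids cannot be replaced by arbitrary independence systems]
We use a standard construction. Let $M=[N]^n$ and $f_i(S)=|S|$. A set is feasible for agent $i$ if its points agree in coordinate $i$. The instance is $(N,1)$-robust, and each agent's own problem is trivial. However, an allocation uses at most $N^n(1-(1-1/N)^n)$ items. So some agent gets at most a fraction $\frac Nn(1-(1-1/N)^n)$ of their optimum. For large $n$ and $N/n$ close to $1$, this is close to $1-1/e$, although the objectives are additive.
\end{example}

\begin{example}[Round-Robin is not enough]
Let $N\ge n\ge2$ and take $k$ classes of $N$ items each. Agent 1 is unconstrained and counts the classes their bundle meets, so $\fmms_1(N)=k$. The agents pick one item each in cyclic order.

In the first $t=\lceil k(N-n+1)/(n-1)\rceil$ rounds, the other agents can reduce every class to at most $n-1$ available items. In each later round, they can exhaust a class that agent 1 has not yet met. Under any policy, agent 1 then gets at most $(k+t+1)/2\le kN/(2n-2)+1$. For $N=(1+\eps)n$ and large $n$ and $k$, this is about a $(1+\eps)/2$ fraction of $\fmms_1(N)$.
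\end{example}

\section{Discussion and Open Questions}

Under matroid constraints, once each agent has $\max\{(1+\eps)n,c(\eps)\}$ disjoint good solutions, all agents can simultaneously get within $\eps$ of the best factor that is efficiently achievable for one agent alone. Three questions remain.

\smallskip\noindent\textit{Instances that are not robust.}
Our results do not determine the best ex-post approximation of $\fmms_i(n)$ when items are large, nor that of the total welfare under individual matroid constraints. A factor of $1-1/e-\eps$ for monotone welfare would follow if every feasible fractional allocation could be efficiently rounded so that each $S_i$ dominates $1-e^{-y_i}$. For entries at most $\delta$, this asks for a loss of about $\delta/2$ in place of our $4\sqrt\delta$.

\smallskip\noindent\textit{Simpler ex-post protocols.}
Our use of enumeration and of Theorem~\ref{thm:box} makes the constants in Theorem~\ref{thm:main} impractical. Can both $c$ and the running time be polynomial in $1/\eps$?

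\smallskip\noindent\textit{Richer constraints.}
For intersections of two or more matroids, taking one item may release several, and the chains of Protocol~\ref{prot:relay} become trees. We do not know whether the single-agent factor remains achievable on robust instances in that setting.

\end{document}
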